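\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{A Cube-Root Law for Adaptive Independent Metropolis-Hastings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive independent Metropolis-Hastings sampler has to learn its proposal from its own draws. We determine how long this takes when the target is a $d$-dimensional normal and the proposal is the normal with the running mean and covariance of the chain, the covariance being bounded below. From an overdispersed start, the sampler converges after $\exp\{(1+o(1))(9L^2/8)^{1/3}\}$ iterations and not before. Here $L\asymp\sqrt d$ is the Fisher length of the tempering path from the initial proposal to the target, and the fitted proposal follows this path. Adaptation therefore reduces the cost from $\exp\{\Theta(d)\}$ to $\exp\{\Theta(d^{1/3})\}$. We also show that the gain requires frequent refitting when the initial covariance has the wrong shape, and that the cost becomes polynomial when old draws are discounted.
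\end{abstract}

\section{Introduction}

An independent Metropolis-Hastings sampler gives nearly independent draws when its proposal is close to the target, and hardly moves otherwise. Adaptive independent Metropolis-Hastings (AIMH) samplers seek a good proposal by fitting it to the history of the chain. This is circular, because a good fit requires good draws and good draws require a good fit. Giordani and Kohn (2008) try to break the circle by \emph{intensive adaptation}, which means refitting early and often. They ask whether a target can be explored in this way from an initial proposal alone. In their experiments a poor initial proposal is repaired quickly in one dimension, while in fifteen dimensions learning fails to start.

Most of the theory of adaptive sampling concerns validity as the number of iterations grows with the target held fixed; see Andrieu and Moulines (2006), Roberts and Rosenthal (2007), Holden et al.\ (2009), Brofos et al.\ (2022) and Laitinen and Vihola (2024). Rates based on a minorization shared by all the proposals cannot show that adaptation helps. Schmidler and Woodard (2011) and Brown and Rosenthal (2024) give lower bounds for adaptive samplers in multimodal and subgeometric problems. The dependence on dimension is well understood for a \emph{fixed} proposal $q_0$. When the log weights concentrate, the logarithm of the number of iterations needed is asymptotic to the Kullback-Leibler divergence $\KL(\pi\|q_0)$, which is typically of order $d$. Chatterjee and Diaconis (2018) prove this for importance sampling and Brown (2026) for the independence sampler. Beh et al.\ (2025) study the related problem of estimating a covariance matrix in high-dimensional cross-entropy schemes. We know of no corresponding result for a chain that learns its independence proposal as it runs.

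Our paper answers the question of Giordani and Kohn for a normal target and a normal proposal with unrestricted mean and full covariance matrix. The proposal family then contains the target, so the whole cost is the cost of learning. Our main result is that the logarithm of the convergence time is of order $d^{1/3}$, and we find the constant. Intensive adaptation is thus far better than no adaptation, but it is not polynomial even on this favorable target. Two further results show which features of the sampler are responsible for each half of this conclusion.

Several ideas that we use come from elsewhere. The theory of evolution strategies rests on the fact that the best of $n$ normal draws gains about $\sqrt{2\log n}$ standard deviations (Beyer, 2001). Ollivier et al.\ (2017) relate refitting on selected draws to natural gradient flows. Chopin et al.\ (2024) describe tempering as descent of the Kullback-Leibler divergence in the Fisher geometry, and the length of a tempering path appears in Gelman and Meng (1998). Our use of a martingale decomposition follows Andrieu and Moulines (2006). The new difficulties are that each retained draw alters the proposal against which it is compared, and that a single chain must be followed for a superpolynomial time far from equilibrium.

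\section{Intensive adaptation with a normal proposal}

Let $\pi$ be a normal density on $\mathbb R^d$ and let $q_n=N(\mu_n,\Sigma_n)$ be the proposal after $n$ iterations. The sampler draws $Y_{n+1}$ from $q_n$ and sets $Z_{n+1}=Y_{n+1}$ with probability
\[
\min\Big\{1,\frac{\pi(Y_{n+1})\,q_n(Z_n)}{\pi(Z_n)\,q_n(Y_{n+1})}\Big\},
\]
and $Z_{n+1}=Z_n$ otherwise. The first proposal is always accepted. With $x=Z_{n+1}-\mu_n$, the fit is updated by
\begin{equation}\label{e:update}
\mu_{n+1}=\mu_n+\gamma_nx,\qquad
\Sigma_{n+1}=\big[(1-\gamma_n)(\Sigma_n+\gamma_nxx^\top)\big]_\epsilon .
\end{equation}
The matrix $[\Sigma]_\epsilon$ is obtained by raising to $\epsilon$ every eigenvalue of $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ that is below $\epsilon$. Lower bounds on the fitted covariance have been customary since Haario et al.\ (2001).

We take $\gamma_n=(n_0+n)^{-r}$ with $1/2<r\le1$. When $r=1$ and the lower bound is inactive, $\mu_n$ and $\Sigma_n$ are the mean and covariance of the whole history, pooled with $n_0-1$ pseudo-observations having the moments of $q_0$. When $r<1$ old draws are discounted.

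The sampler is affine equivariant, so we choose coordinates in which $\pi=N(0,I)$. All limits are taken as $d\to\infty$, with $r$, $\epsilon$ and a constant $\kappa\geq 2$ held fixed. We assume that
\begin{equation}\label{e:standing}
\kappa^{-1}I\le\Sigma_0\le\kappa I,\quad |\mu_0|^2\le\kappa d,\quad
0<\epsilon\le\kappa^{-1},\quad n_0\le d^\kappa,\quad \sum_{n\ge0}\gamma_n^2\le2d^{-2}.
\end{equation}
For $r=1$ the last condition holds if $n_0\ge d^2$, which is the order of the number of fitted parameters.

We say that the sampler \emph{has converged at} $n=n(d)$ if the law of $Z_n$ approaches $\pi$ in total variation, $\Pr(Z_n=Y_n)\to1$, and $\KL(q_n\|\pi)\to0$ in probability.

\section{Some theory for the cost of adaptation}

For $0\le t\le1$ let $\pi_t\propto q_0^t\pi^{1-t}$. This tempering path joins $\pi_1=q_0$ to $\pi_0=\pi$. With $B=I-\Sigma_0^{-1}$, the covariance matrix of $\pi_t$ is $P_t=(I-tB)^{-1}$. Define
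\begin{equation}\label{e:length}
L(t)=\int_t^1\Big\{\tfrac12\tr(BP_sBP_s)\Big\}^{1/2}ds,\qquad L=L(0),\qquad
\ell^*=\Big(\frac{9L^2}{8}\Big)^{1/3}.
\end{equation}
When $\mu_0=0$ the integrand is the standard deviation of $\log(q_0/\pi)$ under $\pi_s$, so $L$ is the length of the path in the Fisher metric.

Our main result concerns an initial proposal that is roughly centered and is overdispersed in a positive fraction of the directions:
\begin{equation}\label{e:over}
\Sigma_0\ge I,\qquad \tr B^2\ge d/\kappa,\qquad |\mu_0|^2=o(d).
\end{equation}
Then $L\asymp d^{1/2}$ and $\ell^*\asymp d^{1/3}$. The three theorems below are proved in Appendix~2.

\begin{theorem}\label{t:main}
Let $r=1$, assume \eqref{e:standing} and \eqref{e:over}, and let $(\log n)/\ell^*\to\chi\in(0,\infty)$.

(a) If $\chi<1$, the total variation distance between the law of $Z_n$ and $\pi$ tends to one. Moreover $\KL(q_n\|\pi_t)/d\to0$ in probability, where $t$ solves $L(t)=\chi^{3/2}L$.

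(b) If $\chi>1$, the sampler has converged at $n$.
\end{theorem}

The threshold does not depend on $\epsilon$ or $n_0$. The pseudo-observations have negligible weight long before it is reached.

The next result allows any start satisfying \eqref{e:standing}. Together with Theorem~\ref{t:main}, it shows that equal weighting of the draws is the cause of the superpolynomial cost.

\begin{theorem}\label{t:upper}
Assume \eqref{e:standing}. There is a constant $C$ such that the sampler has converged at $n\le\exp(\sqrt d)$ if either $r=1$ and $n\ge\exp(Cd^{1/3})$, or $r<1$ and $n\ge d^{\,C}$.
\end{theorem}

We now drop \eqref{e:update} and consider any independence sampler whose normal proposal is changed at most $R$ times. The times of the changes and the new proposals may depend on the history. Let $\nu_n$ be the number of proposals accepted in the first $n$ iterations. We require only that
\begin{equation}\label{e:rank}
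\Sigma_n=\vartheta_n\Sigma_0+H_n,\qquad 0<\vartheta_n\le1,\quad H_n\ge0,\quad \operatorname{rank}H_n\le\nu_n .
\end{equation}
Every weighted covariance of the draws pooled with $q_0$ has this form.

\begin{theorem}\label{t:rare}
Let $\Sigma_0\le\kappa I$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_d$ with $\lambda_{\lfloor3d/4\rfloor}\ge(1+\kappa^{-1})\lambda_{\lceil d/4\rceil}$. There are constants $c,C>0$ such that every sampler with at most $R$ refits satisfying \eqref{e:rank} has
\[
E\min(\nu_n,d/8)\le C(R+1)\log n\qquad\text{for }2\le n\le e^{cd}.
\]
\end{theorem}

Thus, if the initial covariance has the wrong shape and $(R+1)\log n=o(d)$, the chain visits only $o(d)$ distinct points. A bounded number of refits leaves the cost exponential in $d$. Refitting at iterations $2,4,8,\dots$ costs at least $\exp(c\sqrt d)$. To match Theorem~\ref{t:main}, at least of order $d^{2/3}$ refits are needed.

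\section{Discussion}

The following heuristic explains the exponent. Let $K$ and $\sigma$ be the mean and standard deviation of $\log(q_n/\pi)$ under $q_n$, so that $K=\KL(q_n\|\pi)$. While $\sigma$ is large, the chain holds roughly the best of its recent proposals, whose log ratio is about $K-\sigma\sqrt{2\log n}$. Adding this draw to the fit lowers $K$ by $\gamma_n\sigma\sqrt{2\log n}$. This is a step of length $\gamma_n\sqrt{2\log n}$ in the direction of steepest descent for the Fisher metric, which is the direction of the tempering path. For $r=1$ the steps add up to $(2\sqrt2/3)(\log n)^{3/2}$, and equating this to $L$ gives $\log n=\ell^*$.

The heuristic would fail if one draw were held for a sizable fraction of the run, because that draw would distort the covariance matrix. Giordani and Kohn argue that frequent refitting prevents such runs of rejections. Lemma~\ref{l:hold} confirms this for our sampler. A retained draw raises the proposal density at its own location so quickly that it is dislodged before it makes up a fraction $1/d$ of the history.

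\medskip\noindent{\sf Example 1.} Suppose that the initial proposal has the correct mean and $k>1$ times the correct covariance. Then $L=\sqrt{d/2}\,\log k$, and convergence occurs at
\[
\log n\sim(9d/16)^{1/3}(\log k)^{2/3}.
\]
Without adaptation, accurate ergodic averages require $\log n\sim(d/2)(\log k-1+1/k)$ (Brown, 2026, section~4.2).

\medskip\noindent{\sf Example 2.} Suppose that $\mu_0=(-5,\dots,-5)^\top$ and $\Sigma_0=4I$. This is the start that failed for Giordani and Kohn on a fifteen-dimensional mixture. On a standard normal target, Theorem~\ref{t:upper} shows that it is repaired in at most $\exp(Cd^{1/3})$ iterations with equal weights, and in polynomially many with discounting.

\medskip
Our results are asymptotic, and the degree of the polynomial that our proof gives is large. They concern a single normal component, without the defensive and fattened components that Giordani and Kohn add, and we do not know how the exponent changes for a fitted mixture. Theorem~\ref{t:rare} does not apply to two-step schemes whose first stage is a random walk sampler.

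\section{Conclusion}

An independence sampler can learn a high-dimensional normal target from its own draws in far fewer iterations than its initial proposal would need to sample it. In doing so it follows the tempering path, although no temperature appears in the algorithm. With equal weights its progress grows only like $(\log n)^{3/2}$, which gives the cube-root law. The results support frequent refitting, and they indicate that it should be combined with discounting of the early draws.

\section*{Appendix 1: The sampler with a fixed proposal}

In both appendices $d$ is large, $c$ and $C$ are positive constants that do not depend on $d$ or $n$, and $\|\cdot\|$ is the Frobenius norm. For $q=N(\mu,\Sigma)$ write
\[
u=\log(q/\pi),\qquad M(z)=(z-\mu)^\top\Sigma^{-1}(z-\mu),\qquad
K=\KL(q\|\pi)=F(\Sigma)+\tfrac12|\mu|^2,
\]
where $F(\Sigma)=\frac12(\tr\Sigma-d-\log\det\Sigma)$. Let $\lambda_i$ be the eigenvalues of $\Sigma$ and $\bar\mu_i$ the coordinates of $\mu$ in its eigenbasis. For $z=\mu+\Sigma^{1/2}\xi$, in that basis,
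\begin{equation}\label{e:u}
\begin{split}
u(z)-K&=\tfrac12\big(|z|^2-|\mu|^2-\tr\Sigma\big)-\tfrac12\big(M(z)-d\big)\\
&=\sum_i\big\{\tfrac12(\lambda_i-1)(\xi_i^2-1)+\lambda_i^{1/2}\bar\mu_i\xi_i\big\}.
\end{split}
\end{equation}
We use Lemma~1 of Laurent and Massart (2000): if $\xi$ is standard normal, $H\ge0$ and $x>0$, then each of the inequalities
\begin{equation}\label{e:LM}
\xi^\top H\xi\ge\tr H-2\|H\|\sqrt x,\qquad
\xi^\top H\xi\le\tr H+2\|H\|\sqrt x+2\|H\|_{\rm op}\,x
\end{equation}
fails with probability at most $e^{-x}$.

The acceptance probability from a state with $u(z)=a$ is
\[
s(a)=\int\min(e^a\pi,q)=q(u\le a)+e^a\pi(u>a).
\]
This function increases from 0 to 1, is at most $e^a$, and has right derivative $s'(a)=e^a\pi(u>a)\le s(a)$. For $h>0$ let $a_h$ solve $s(a_h)=e^{-h}$, and define the \emph{gain}
\[
G(q,h)=K-a_h-h .
\]
Because $a-\log s(a)$ is nondecreasing,
\begin{equation}\label{e:Gdef}
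G(q,h)\ge K-a+\log s(a)\qquad\text{whenever }s(a)\ge e^{-h}.
\end{equation}
The first lemma will show that time averages of $u$ are at most about $K-G$, whether or not the chain has mixed.

\begin{lemma}\label{l:drift}
Let $Z^+$ be the state after one step from $z$, and let $a=u(z)$.

(a) $\Pr\{u(Z^+)>b\}-1\{a>b\}$ equals $e^{a-b}s'(b)$ if $b\ge a$, and $s'(b)-s(b)$ if $b<a$. In particular, the level $b$ is crossed with probability at most $s(b)$.

(b) For $\theta>0$, the function $V(z)=\int_0^{u(z)}\{s(b)+\theta\}^{-1}db$ satisfies
\[
EV(Z^+)-V(z)\le K-G(q,h)-u(z)+\theta e^h\big(|u(z)|+h\big).
\]
\end{lemma}

\begin{proof}
(a) If $b\ge a$, the probability of moving above $b$ is $E_q[e^{a-u};u>b]=e^a\pi(u>b)$. If $b<a$, every proposal with $u\le b$ is accepted, and $q(u\le b)=s(b)-s'(b)$.

(b) By (a) and Fubini's theorem, the left side is at most
\[
\int\frac{s'(b)-s(b)1\{b<a\}}{s(b)+\theta}\,db .
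\]
Since $s'\le s$, the range $b<a_h$ contributes at most $(a_h-a)_+$. The range $b>a_h$ contributes at most $h-(1-\theta e^h)(a-a_h)_+$. Add these bounds and use $a_h\ge-h$.
\end{proof}

For $0<\eta\le1/8$ define
\begin{equation}\label{e:W}
T=\{(1-\eta)I+\eta\Sigma\}^{-1},\qquad W=\Sigma T=\eta^{-1}\{I-(1-\eta)T\},\qquad
\sigma(W)=\|W-I\|/\sqrt2 .
\end{equation}
The matrix $W$ is a version of $\Sigma$ whose eigenvalues are capped at $1/\eta$.

\begin{lemma}\label{l:gain}
Suppose that $\Sigma\ge(\epsilon/\kappa)I$, that $h$ exceeds a suitable constant, and that $Y\sim q$.

(a) $G(q,h)\ge c\min(K,\sqrt{hK})$.

(b) If $\sigma(W)\ge\sqrt{2h}/\eta$, then $G(q,h)\ge\sqrt2(\sqrt h-5)\,\sigma(W)-h$.

(c) $F(W)\le K$, and $\Pr\{u(Y)<F(W)-x/\eta\}\le e^{-x}$ for $x>0$.

(d) $\Pr\{u(Y)\le K\}\ge1/60$.
\end{lemma}

\begin{proof}
For $0\le\beta\le1/8$ let $q^{(\beta)}\propto q^{1-\beta}\pi^\beta$, $\Lambda(\beta)=\log E_qe^{\beta(K-u)}\ge0$, and $J(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)=\KL(q^{(\beta)}\|q)$. With $g_i=g_i(\beta)=(1-\beta+\beta\lambda_i)^{-1}$, equation \eqref{e:u} gives
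\begin{align*}
\Lambda'&=\tfrac12\beta\sum_i\{(\lambda_i-1)^2g_i+\lambda_i\bar\mu_i^2g_i(1+g_i)\},\qquad
\Lambda''=\sum_i\{\tfrac12(\lambda_i-1)^2g_i^2+\lambda_i\bar\mu_i^2g_i^3\},\\
J&=\int_0^\beta b\Lambda''(b)\,db=\tfrac12\sum_i\{g_i-1-\log g_i+\beta^2\lambda_i\bar\mu_i^2g_i^2\}.
\end{align*}
For $b\le\beta$ we have $g_i(b)\ge(1-\beta)g_i(\beta)$. Hence $J\ge\beta^2\Lambda''/3$. Also $J\le\beta\Lambda'$.

Under $q^{(\beta)}$, with probability at least $1/2$, $K-u$ is within $\sqrt{2\Lambda''}\le3\sqrt J/\beta$ of $\Lambda'$. Changing measure back to $q$ gives
\[
q\big(u\le K-\Lambda'+3\sqrt J/\beta\big)\ge\tfrac12\exp(-J-3\sqrt J).
\]
By \eqref{e:Gdef},
\begin{equation}\label{e:tilt}
G(q,h)\ge\Lambda'\,(1-3/\sqrt J)-(J+3\sqrt J+1)\qquad\text{if }J+3\sqrt J+1\le h .
\end{equation}

(a) We have $g_i\ge1/\max(\lambda_i,1)$ and $\lambda_i\ge\epsilon/\kappa$, so $\Lambda'\ge c\beta K$. Suppose that $J(1/8)\ge36$, and choose $\beta$ with $J(\beta)=\min\{J(1/8),h/2\}$. Then \eqref{e:tilt} gives $G\ge\Lambda'/2-2J\ge\Lambda'/4$. Either $\beta=1/8$ and $\Lambda'\ge cK$, or $J=h/2$ and $(\Lambda')^2\ge(J/\beta)(c\beta K)=chK/2$.

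If $J(1/8)<36$, the formula for $J$ shows that the $\lambda_i$ and $K$ are bounded by a constant. Then
\[
E_\pi u^2=\tfrac12\|I-\Sigma^{-1}\|^2+|\Sigma^{-1}\mu|^2+\KL(\pi\|q)^2\le CK .
\]
Hence $s(-h/2)\ge e^{-h/2}\pi(u\ge-h/2)\ge e^{-h/2}(1-CK/h^2)$, and \eqref{e:Gdef} gives $G\ge K/2$.

(b) The eigenvalues of $W-I$ are $(1-\eta)(\lambda_i-1)g_i(\eta)$, so $\Lambda''\ge\sigma(W)^2$ on $[0,\eta]$. Thus $J(\eta)\ge h$, and some $\beta\le\eta$ has $\sqrt{J(\beta)}=\sqrt h-2$. For this $\beta$,
\[
\Lambda'=(J+\Lambda)/\beta\ge J/\beta+\beta\sigma(W)^2/2\ge\sigma(W)\sqrt{2J},
\]
and \eqref{e:tilt} gives the result.

(c) We have $K-\KL(q^{(\eta)}\|\pi)=\Lambda'(\eta)-J(\eta)=(1-\eta)\Lambda'(\eta)+\Lambda(\eta)\ge\Lambda(\eta)/\eta$. The covariance of $q^{(\eta)}$ is $W$, so $0\le\Lambda(\eta)\le\eta\{K-F(W)\}$. Now apply Markov's inequality to $e^{\eta(K-u)}$.

(d) By \eqref{e:u}, $X=u(Y)-K$ is centered and satisfies $EX^4\le15(EX^2)^2$. H\"older's inequality gives $2EX_-=E|X|\ge(EX^2/15)^{1/2}$, and $(EX_-)^2\le\Pr(X\le0)\,EX^2$.
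\end{proof}

\begin{lemma}\label{l:hazard}
Fix $c_1>0$. If at least $d/8$ eigenvalues satisfy $c_1\le|\lambda_i-1|\le1/c_1$, then $s'(a)\le s(a)/4+e^{-cd}$ for all $a$, whatever the value of $\mu$.
\end{lemma}

\begin{proof}
Let $X_i=\partial u/\partial\xi_i=(\lambda_i-1)\xi_i+\lambda_i^{1/2}\bar\mu_i$ for these indices, and $X_i=0$ for the others. Put $S=E|X|^2\ge cd$ and $U=X^\top\xi-\operatorname{div}X$. With $\varphi(x)=\min(1,e^x)$, Gaussian integration by parts gives
\[
E\{\varphi'(a-u)|X|^2\}=-E\{\varphi(a-u)U\}.
\]
Both $|X|^2-S$ and $U$ have the form $\sum_i\{e_i(\xi_i^2-1)+f_i\xi_i\}$ with $|e_i|\le C$ and $\sum_i(e_i^2+f_i^2)\le CS$. By Bernstein's inequality, $\Pr(|X|^2<S/2)\le e^{-cd}$ and $E(|U|;|U|>S/8)\le Se^{-cd}$. Since $s(a)=E\varphi(a-u)$, $s'(a)=E\varphi'(a-u)$ and $0\le\varphi,\varphi'\le1$, we obtain $\frac12\{s'(a)-e^{-cd}\}\le s(a)/8+e^{-cd}$.
\end{proof}

\section*{Appendix 2: Proofs}

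A subscript $n$ on $u,M,K,s,T$ or $W$ refers to $q_n$. Let $N=\lfloor\exp(\sqrt d)\rfloor$ and
\[
\ell_n=\log(1/\gamma_n),\qquad A_n=\sum_{k<n}\gamma_k\sqrt{2\ell_k}.
\]
By \eqref{e:standing}, $\gamma_0\le8d^{-2}$, $K_0\le Cd$, and $\ell_n\le2\sqrt d$ for $n\le N$. Also $\gamma_{n+1}/\gamma_n=1+O(\gamma_n)$. We call $z$ \emph{typical} at time $n$ if $M_n(z)\le2d$. We say that an event is \emph{likely} if its probability tends to one.

Write $\widetilde\Sigma=(1-\gamma_n)(\Sigma_n+\gamma_nxx^\top)$. Since $\widetilde\Sigma\ge(1-\gamma_n)\epsilon\Sigma_0$,
\begin{equation}\label{e:sandwich}
(1-\gamma_n)(\Sigma_n+\gamma_nxx^\top)\le\Sigma_{n+1}\le\Sigma_n+\gamma_nxx^\top .
\end{equation}
Imposing the lower bound does not increase $F$. Indeed, $\Delta=\Sigma_{n+1}-\widetilde\Sigma\ge0$ satisfies $\tr(\Sigma_{n+1}^{-1}\Delta)=\tr\{(\epsilon\Sigma_0)^{-1}\Delta\}\ge\tr\Delta$. By convexity, $F(\widetilde\Sigma)-F(\Sigma_{n+1})\ge\frac12\tr\{(\Sigma_{n+1}^{-1}-I)\Delta\}\ge0$.

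\begin{lemma}\label{l:apriori}
It is likely that, for all $m\le n\le N$, we have $|M_n(Y_{n+1})-d|\le d^{4/5}$, the state $Z_{n+1}$ is typical at times $n$ and $n+1$, $K_n\le K_m+\log d$, and
\begin{equation}\label{e:Kstep}
K_{n+1}-K_n\le\gamma_n\{u_n(Z_{n+1})-K_n\}+C\gamma_n^2d^2 .
\end{equation}
In particular, $\tr\Sigma_n+|\mu_n|^2\le Cd$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{e:LM} and a union bound. The second follows by induction, because \eqref{e:sandwich} gives $M_{n+1}(Z_{n+1})\le M_n(Z_{n+1})$. Computing the trace and determinant of $\widetilde\Sigma$,
\[
2(K_{n+1}-K_n)\le\gamma_n(|Z_{n+1}|^2-|\mu_n|^2-\tr\Sigma_n)-d\log(1-\gamma_n)-\log\{1+\gamma_nM_n(Z_{n+1})\}.
\]
With \eqref{e:u} this gives \eqref{e:Kstep}.

A proposal can be rejected only if it has a larger value of $u_n$ than the current state. Hence $u_n(Z_{n+1})\le u_n(Y_{n+1})$. Stop the martingale $\sum_k\gamma_k\{u_k(Y_{k+1})-K_k\}$ when $K_k$ first exceeds $K_0+\log d$. Until then $\tr\Sigma_k+|\mu_k|^2\le Cd$, so by \eqref{e:u} the stopped martingale has variance at most $Cd^2\sum\gamma_k^2\le C$. By Doob's inequality it is likely to stay within $\frac14\log d$ of zero. Summing \eqref{e:Kstep} then shows that stopping does not occur by time $N$ and that $K_n\le K_m+\log d$.
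\end{proof}

Let $n_1$ be the first $n\ge1$ with $\gamma_n\le d^{-40}$. For $n\ge n_1$ put $h_n=\ell_n-20\log d\ge\ell_n/2$ and $G_n=G(q_n,h_n)$.

\begin{lemma}\label{l:descent}
It is likely that, for all $n_1\le m\le n\le N$,
\[
K_n-K_m\le-\sum_{k=m}^{n-1}\gamma_kG_k+d^{-3}\Big(1+\sum_{k=m}^{n-1}\gamma_k\Big).
\]
\end{lemma}

\begin{proof}
We stop the process when $K_k>K_0+\log d$ or $Z_k$ is not typical, and work on the event of Lemma~\ref{l:apriori} for the pathwise estimates. Let $\theta_k=d^{13}\gamma_k$ and
\[
V_k(z)=\gamma_k\int_0^{u_k(z)}\frac{db}{s_k(b)+\theta_k}.
\]
For typical $z$, \eqref{e:u} gives $|u_k(z)|\le Cd^2$, and so $|V_k(z)|\le Cd^{-11}$.

By \eqref{e:sandwich}, $|u_{k+1}-u_k|\le C\gamma_kd^2$ on the typical set at time $k$. Its complement has mass at most $e^{-cd}\le\gamma_k^2$ under both $q_k$ and $q_{k+1}$. Therefore $(s_{k+1}+\theta_{k+1})/(s_k+\theta_k)=1+O(\gamma_kd^2)$ uniformly, and
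\begin{equation}\label{e:Vchange}
|V_{k+1}(Z_{k+1})-V_k(Z_{k+1})|\le C\gamma_kd^{-9}.
\end{equation}

Let $X_k=V_k(Z_{k+1})-V_k(Z_k)$ if $Y_{k+1}$ is typical, and $X_k=0$ otherwise. Write $E_k$ for expectation given the first $k$ iterations. The truncation changes the conditional mean by at most $e^{-cd}$, and $\theta_ke^{h_k}=d^{-7}$. Lemma~\ref{l:drift} gives
\[
E_kX_k\le\gamma_k\{K_k-G_k-u_k(Z_k)+Cd^{-5}\},\qquad E_k|X_k|\le C\gamma_kd^2,\qquad |X_k|\le Cd^{-11}.
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $E_k\exp(d^5X_k)\le\exp(d^5E_kX_k+C\gamma_kd)$. By Markov's inequality, except with probability $N^2e^{-d}$,
\[
\sum_{k=m}^{n-1}X_k\le\sum_{k=m}^{n-1}(E_kX_k+C\gamma_kd^{-4})+d^{-4}
\]
for all $m$ and $n$. By \eqref{e:Vchange}, the left side telescopes to $O\{d^{-9}(1+\sum\gamma_k)\}$. Hence
\[
\sum_{k=m}^{n-1}\gamma_k\{u_k(Z_k)-K_k+G_k\}\le Cd^{-4}\Big(1+\sum_{k=m}^{n-1}\gamma_k\Big).
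\]
We may replace $u_k(Z_k)$ by $u_k(Z_{k+1})$ here, because $\gamma_ku_k(Z_{k+1})=\gamma_{k+1}u_{k+1}(Z_{k+1})+O(\gamma_k^2d^2)$ and the two end terms are $O(\gamma_md^2)$. The result follows from \eqref{e:Kstep}.
\end{proof}

\begin{lemma}\label{l:end}
(a) It is likely that $K_n\le Cd^{-3}$ whenever $n_1\le m\le n\le N$ and $A_n-A_m\ge C(\sqrt{K_m}+d^{1/4}\log d)$.

(b) If $n\le N$ and it is likely that $K_{n-1},K_n\le Cd^{-3}$, then the sampler has converged at $n$.
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{l:gain}(a), we can choose $K_*=Cd^{-3}\ge4d^{-3}$ so that $G_k\ge2d^{-3}$ whenever $K_k\ge K_*$. Also $G_k\ge c\sqrt{\ell_k}\min(d^{-1/4}K_k,\sqrt{K_k})$. By Lemma~\ref{l:descent}, starting from any value $K\ge2K_*$, the divergence is halved before $A$ has increased by $C(\sqrt K+d^{1/4})$. After $O(\log d)$ halvings it is at most $2K_*$. It then stays below $3K_*$, as we see by applying Lemma~\ref{l:descent} from the last time it was at most $2K_*$.

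(b) If $K_{n-1}\le Cd^{-3}$, then $\|\Sigma_{n-1}-I\|+|\mu_{n-1}|\le Cd^{-3/2}$. By \eqref{e:u}, $|u_{n-1}|\le Cd^{-1/2}$ on the typical set, so $\Pr(Z_n=Y_n)\to1$. By Pinsker's inequality, the law of $Y_n$ approaches $\pi$ in total variation.
\end{proof}

Lemma~\ref{l:descent} bounds the speed of the fit from below. To bound it from above, assume $r=1$ and \eqref{e:over}, so that $0\le B\le(1-\kappa^{-1})I$. Then
\begin{equation}\label{e:clock}
A_n=\tfrac{2\sqrt2}{3}\,\ell_n^{3/2}+O\{(\log d)^{3/2}\}.
\end{equation}
In the range $A_n\le3L$, both $\ell_n$ and $\sum_{k<n}\gamma_k$ are at most $Cd^{1/3}$. In \eqref{e:W} take $\eta=\omega d^{-1/3}$, where $\omega\ge1$ is a constant to be chosen. On the event of Lemma~\ref{l:apriori},
\begin{equation}\label{e:Wbounds}
(\epsilon/\kappa)I\le W_n\le\eta^{-1}I,\qquad \tr W_n\le Cd,\qquad \|W_n\|\le Cd^{2/3}.
\end{equation}
Put $\bar\ell_n=\ell_n+\log d$ and
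\[
y(W)=\tfrac12\tr(BW),\qquad v(W)=\|B^{1/2}WB^{1/2}\|/\sqrt2 .
\]
Both functions are increasing on positive semidefinite matrices. The next lemma describes one run of rejections.

\begin{lemma}\label{l:hold}
There is a $c_0>0$ such that the following is likely. Let $b$ be any index with $A_b\le2L$, $Y_{b+1}$ accepted and $\Gamma=K_b-F(W_b)\le c_0d$. Let $b'>b$ be the next index with $Y_{b'+1}$ accepted, and let $\rho=\sum_{k=b}^{b'-1}\gamma_k$. Then

(a) $\rho d^2\le C(\Gamma+d^{2/3})$ and $\rho\le1/d$;

(b) $\|W_k-W_b\|\le C$ and $\Sigma_k\ge(1-1/d)\Sigma_b$ for $b\le k\le b'$;

(c) $y(W_{b'})\ge y(W_b)-\rho\sqrt{2\bar\ell_b}\,v(W_b)-C_1\eta\rho^2d^2$ for a constant $C_1$;

(d) $|Y_{b+1}|^2\ge\tr\Sigma_b-2\Gamma-Cd^{4/5}$.
\end{lemma}

\begin{proof}
Write $Y=Y_{b+1}=\mu_b+x$ with $x=\Sigma_b^{1/2}\xi$, and let $H=\Sigma_b^{1/2}T_bBT_b\Sigma_b^{1/2}\ge0$. By Lemma~\ref{l:gain}(c), \eqref{e:LM} and \eqref{e:Wbounds}, each of
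\begin{equation}\label{e:birth}
u_b(Y)\ge K_b-\Gamma-\bar\ell_b/\eta,\qquad
\xi^\top H\xi\ge\tr H-2\|H\|\bar\ell_b^{1/2},\qquad
\xi^\top W_b\xi\le Cd
\end{equation}
fails with conditional probability at most $e^{-\bar\ell_b}=\gamma_b/d$. By Lemma~\ref{l:gain}(d), $\gamma_b/d$ also bounds the probability that $u_k(Y_{k+1})>K_k$ for $\lceil60\bar\ell_b\rceil$ consecutive indices $k$ starting at $b$. The sum of $\gamma_b/d$ over $A_b\le3L$ tends to zero. We therefore exclude these failures for all such $b$, whether or not $Y_{b+1}$ is accepted.

For $b\le k\le b'$ let $\varrho=\sum_{i=b}^{k-1}\gamma_i$ and $p=1-\prod_{i=b}^{k-1}(1-\gamma_i)$, so that $\varrho-\varrho^2\le p\le\varrho$. Iterating \eqref{e:update} and \eqref{e:sandwich} gives $Y-\mu_k=(1-p)x$ and
\begin{equation}\label{e:run}
(1-p)(\Sigma_b+pxx^\top)\le\Sigma_k\le\Sigma_b+\varrho xx^\top .
\end{equation}

(a) By \eqref{e:run}, $M_k(Y)\le|\xi|^2/(1+p|\xi|^2)$ and $\log\det\Sigma_k\le\log\det\Sigma_b+\varrho|\xi|^2$. Since $|\xi|^2\sim d$, for $\varrho\le1/d$ we have
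\[
u_k(Y)-u_b(Y)\ge\frac12\Big(\frac{p|\xi|^4}{1+p|\xi|^2}-\varrho|\xi|^2\Big)\ge c\varrho d^2 .
\]
Also $K_k\le K_b+\log d$. By \eqref{e:birth}, $u_k(Y)\ge K_k$ whenever $C(\Gamma+d^{2/3})d^{-2}\le\varrho\le1/d$. The left endpoint is below $1/(2d)$ if $c_0$ is small. In this range any proposal with $u_k(Y_{k+1})\le K_k$ is accepted. Such a proposal occurs within $\lceil60\bar\ell_k\rceil$ steps, during which $\varrho$ increases by at most $Cd^{-2}\log d$.

(b) Let $\Delta=\Sigma_k-\Sigma_b$. By \eqref{e:W} and the resolvent identity,
\begin{equation}\label{e:resolvent}
W_k-W_b=(1-\eta)\big(T_b\Delta T_b-\eta\,T_b\Delta T_k\Delta T_b\big).
\end{equation}
By \eqref{e:run}, $-\rho\Sigma_b\le\Delta\le\rho xx^\top$. Hence $T_b^{1/2}\Delta T_b^{1/2}$ has trace norm at most $\rho(\tr W_b+\xi^\top W_b\xi)\le C\rho d$. Also $T_k\le2T_b\le4I$. The two terms in \eqref{e:resolvent} therefore have trace norms at most $C\rho d$ and $C\eta\rho^2d^2$, and (b) follows from $\rho\le1/d$.

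(c) For $k=b'$, \eqref{e:run} gives $\Delta\ge(\rho-2\rho^2)xx^\top-\rho\Sigma_b$. Since $\xi^\top H\xi\le2\xi^\top W_b\xi\le Cd$, \eqref{e:resolvent} yields
\[
y(W_{b'})-y(W_b)\ge\tfrac12(1-\eta)\rho\,(\xi^\top H\xi-\tr H)-C_1\eta\rho^2d^2 .
\]
Now use \eqref{e:birth} and $\|H\|=\sqrt2\,v(T_b\Sigma_bT_b)\le\sqrt2\,v(W_b)/(1-\eta)$.

(d) This follows from \eqref{e:u}, the first bound in \eqref{e:birth} and Lemma~\ref{l:apriori}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We work on the intersection of the likely events above. On this event all the $o(\cdot)$ terms below are deterministic and uniform in the indices.

\emph{Step 1: identities for the path.} Since $dP_t/dt=P_tBP_t$,
\begin{equation}\label{e:path}
\frac{d}{dt}y(P_t)=v(P_t)^2,\qquad \frac{d}{dt}F(P_t)=t\,v(P_t)^2,\qquad L'(t)=-v(P_t),
\end{equation}
and $v(P_t)\asymp\sqrt d$ on $[0,1]$. For $W>0$, the relation $P_t-I=tBP_t$ gives
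\begin{align*}
F(W)-F(P_t)&=\KL\{N(0,W)\|N(0,P_t)\}+t\{y(W)-y(P_t)\},\\
\sigma(W)^2-t^2v(W)^2&=\tfrac12\|W-P_t\|^2-\tfrac12t^2\|B^{1/2}(W-P_t)B^{1/2}\|^2+2t\{y(W)-y(P_t)\}.
\end{align*}
Recall that $\|B\|_{\rm op}\le1-\kappa^{-1}$, and note that $\sigma(W)\le C\sqrt d+\|W-P_t\|$. It follows that whenever $y(W)\ge y(P_t)$,
\begin{equation}\label{e:key}
F(W)\ge F(P_t),\qquad \sigma(W)-t\,v(W)\ge\frac{c\|W-P_t\|^2}{\sqrt d+\|W-P_t\|}.
\end{equation}

\emph{Step 2: a comparison point on the path.} Fix $\tau\in(0,1/2)$. Let $0=b_0<b_1<\cdots$ be the indices $b$ for which $Y_{b+1}$ is accepted. Write $\sigma_j=\sigma(W_{b_j})$, $v_j=v(W_{b_j})$ and
\[
\rho_j=\sum_{b_j\le k<b_{j+1}}\gamma_k,\qquad \alpha_j=\rho_j\sqrt{2\bar\ell_{b_j}},\qquad e_j=C_1\eta\rho_j^2d^2 .
\]
We have $W_0=P_{1-\eta}$. Set $t_0=1-\eta$ and define $t_j$ and $D_j$ by
\begin{equation}\label{e:tj}
y(P_{t_{j+1}})=y(P_{t_j})-\alpha_jv_j-e_j,\qquad D_j=K_{b_j}-F(P_{t_j}).
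\end{equation}
By \eqref{e:over} and \eqref{e:path}, $D_0=o(d)$. Stop at the first index $j_*$ with $t_j<\tau$, $D_j>c_0d$ or $A_{b_j}>2L$.

We claim that $y(W_{b_j})\ge y(P_{t_j})$ for $j\le j_*$. This holds for $j=0$. If it holds for some $j<j_*$, then \eqref{e:key} and Lemma~\ref{l:gain}(c) give $0\le K_{b_j}-F(W_{b_j})\le D_j$, so Lemma~\ref{l:hold} applies at $b_j$. By part (a) and \eqref{e:Wbounds}, $\alpha_jv_j+e_j\le C$. Thus $t_{j+1}$ is well defined and $0\le t_j-t_{j+1}\le C/d$. Part (c) gives the claim for $j+1$. Part (a) also shows that every run ends, and that
\begin{equation}\label{e:ej}
e_j\le C\eta\rho_j(D_j+d^{2/3})\quad(j<j_*),\qquad
\sum_{j<i}\alpha_j=A_{b_i}+o(\sqrt d)\quad(i\le j_*).
\end{equation}

\emph{Step 3: the fit stays near the comparison point.} For $j<j_*$, \eqref{e:key} and \eqref{e:Wbounds} give $\sigma_j\ge t_jv_j\ge c\tau\sqrt d$, where $c$ does not depend on $\omega$. By Lemma~\ref{l:hold}(b), $\sigma(W_k)=\sigma_j+O(1)$ for $b_j\le k<b_{j+1}$. We can therefore choose $\omega$, depending on $\tau$, so that $\sigma(W_k)\ge\sqrt{2\ell_k}/\eta$ for all these $k$. For the runs with $\ell_{b_j}\ge d^{1/5}$, Lemma~\ref{l:gain}(b) then gives
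\[
\sum_{b_j\le k<b_{j+1}}\gamma_kG_k\ge(1-o(1))\,\alpha_j\sigma_j .
\]
By \eqref{e:Wbounds}, the earlier runs contribute at most $Cd^{3/10}d^{2/3}=o(d)$ to $\sum\alpha_j\sigma_j$. Apply Lemma~\ref{l:apriori} to the earlier runs and Lemma~\ref{l:descent} to the later ones. For $i\le j_*$ this gives $K_{b_i}\le K_0-(1-o(1))\sum_{j<i}\alpha_j\sigma_j+o(d)$. The sum is $O(d)$ because $K_{b_i}\ge0$, so
\[
K_{b_i}\le K_0-\sum_{j<i}\alpha_j\sigma_j+o(d).
\]
By \eqref{e:path} and \eqref{e:tj}, $F(P_{t_{j+1}})\ge F(P_{t_j})-t_j\alpha_jv_j-e_j$. Subtracting,
\begin{equation}\label{e:gronwall}
D_i+\sum_{j<i}\alpha_j(\sigma_j-t_jv_j)\le o(d)+\sum_{j<i}e_j\le o(d)+C\eta\sum_{j<i}\rho_jD_j .
\end{equation}
All terms on the left are nonnegative, and $\eta\sum_j\rho_j\le C\omega$. The discrete Gronwall inequality gives $\max_{i\le j_*}D_i=o(d)$. Consequently $\sum e_j$ and $\sum\alpha_j(\sigma_j-t_jv_j)$ are $o(d)$.

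For any fixed $\delta>0$, \eqref{e:key} gives $\|W_{b_j}-P_{t_j}\|\le\delta\sqrt d+C_\delta(\sigma_j-t_jv_j)$. Since $\sum\alpha_j\le C\sqrt d$,
\begin{equation}\label{e:vclose}
\sum_{j<j_*}\alpha_j|v_j-v(P_{t_j})|\le\sum_{j<j_*}\alpha_j\|W_{b_j}-P_{t_j}\|=o(d).
\end{equation}

\emph{Step 4: the speed along the path.} By \eqref{e:path} and \eqref{e:tj},
\[
L(t_{j+1})-L(t_j)=\{1+O(1/d)\}\,\frac{\alpha_jv_j+e_j}{v(P_{t_j})}.
\]
Sum this over $j$, and use $L(t_0)=o(\sqrt d)$, $\sum e_j=o(d)$, \eqref{e:ej} and \eqref{e:vclose}. We obtain
\begin{equation}\label{e:speed}
L(t_i)=A_{b_i}+o(\sqrt d),\qquad i\le j_* .
\end{equation}
Thus neither $D_j>c_0d$ nor $A_{b_j}>2L$ occurs, and $t_{j_*}=\tau+O(1/d)$. By \eqref{e:length} and \eqref{e:clock}, the $n$ in the theorem satisfies $A_n=\chi^{3/2}L+o(\sqrt d)$.

\emph{Step 5: proof of (b).} At $m=b_{j_*}\geq n_1$ we have $A_m\le L+o(\sqrt d)$ and $K_m=F(P_\tau)+o(d)\le C\tau^2d$. This constant and those of Lemma~\ref{l:end} do not depend on $\tau$. If $\chi>1$ and $\tau$ is small enough, Lemma~\ref{l:end}(a) applies at $n-1$ and $n$. Lemma~\ref{l:end}(b) gives convergence.

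\emph{Step 6: proof of (a).} If $\chi<1$ and $\tau$ is small enough, \eqref{e:speed} gives $n<b_{j_*}$. Let $j<j_*$ and $b_j\le k\le b_{j+1}$, and write $P=P_{t_j}$. By Lemma~\ref{l:hold}(b), $\Sigma_k\ge(1-1/d)(1-\eta)W_{b_j}$, so $y(\Sigma_k)\ge y(P)-o(d)$. Also $K_k\le F(P)+D_j+\log d$. Hence
\begin{equation}\label{e:KLclose}
\KL\{q_k\|N(0,P)\}=K_k-F(P)-t_j\{y(\Sigma_k+\mu_k\mu_k^\top)-y(P)\}=o(d).
\end{equation}
For $k=n$, \eqref{e:speed} gives $t_j=t+o(1)$. The mean of $\pi_t$ has norm $o(\sqrt d)$, and $\tr\Sigma_n+|\mu_n|^2\le Cd$. So replacing $N(0,P)$ by $\pi_t$ changes the divergence by $o(d)$, and $\KL(q_n\|\pi_t)=o(d)$.

Finally, let $w=\tr(P^{-1}\Sigma_{b_j})/d$. By Jensen's inequality and \eqref{e:KLclose}, $w-1-\log w=o(1)$, so $w=1+o(1)$. Since $2y(P)\ge\tr B^2\ge d/\kappa$,
\[
\tr\Sigma_{b_j}=wd+2t_j\,y(\Sigma_{b_j})\ge(1+\tau/\kappa)d-o(d).
\]
By Lemma~\ref{l:hold}(d), all of $Z_1,\dots,Z_n$ lie in $\{z:|z|^2\ge(1+\tau/(2\kappa))d\}$. The probability of this set under $\pi$ tends to zero.
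\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
It is likely that $K_{n_1}\le Cd$. By Lemma~\ref{l:end} it is enough that $A_{n-1}-A_{n_1}\ge C\sqrt d$. For $r=1$ this follows from \eqref{e:clock}. For $r<1$, both $n_0$ and $n_1$ are polynomial in $d$, and $A_{n-1}-A_{n_1}\ge cn^{1-r}$ once $n\ge2(n_0+n_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rare}]
Stop the chain when $\nu_k$ reaches $d/8$. Before then, by \eqref{e:rank} and interlacing, the $i$th smallest eigenvalue of $\Sigma_k$ lies in $[\vartheta_k\lambda_i,\vartheta_k\lambda_{i+\nu_k}]$ for $i\le d-\nu_k$. By assumption, either $\vartheta_k\lambda_{\lceil d/4\rceil}\le(1+\kappa^{-1})^{-1/2}$ or $\vartheta_k\lambda_{\lfloor3d/4\rfloor}\ge(1+\kappa^{-1})^{1/2}$. In both cases Lemma~\ref{l:hazard} applies. For $n\le e^{cd}$, the function $\tilde s=s_k+1/n$ therefore satisfies $\tilde s'\le\tilde s/4$.

Let $\Phi_k(z)=\log\{n\tilde s(u_k(z))\}$, which takes values in $[0,\log(1+n)]$. With $a=u_k(Z_k)$, Lemma~\ref{l:drift}(a) gives
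\begin{align*}
E_k\Phi_k(Z_{k+1})-\Phi_k(Z_k)
&\le\int_a^\infty\frac{\tilde s(a)}{16}\,e^{-3(b-a)/4}\,db
-\int_{-\infty}^a\frac{\tilde s'(b)}{\tilde s(b)}\Big\{\frac34\tilde s(b)-\frac1n\Big\}db\\
&\le-\frac23\,s_k(a)+\frac{1+\log(1+n)}{n}.
\end{align*}
Here $s_k(a)$ is the probability of accepting the next proposal. The function $\Phi_k$ changes only at refits, and by at most $\log(1+n)$ at each one. Summing over $1\le k<n$ up to the stopping time,
\[
\tfrac23\{E\min(\nu_n,d/8)-1\}\le(R+2)\log(1+n)+1. \qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrieu, C. and Moulines, \'E. (2006). On the ergodicity properties of some adaptive MCMC algorithms. \emph{Annals of Applied Probability} 16, 1462--1505.
\item Beh, J., Morio, J. and Simatos, F. (2025). Phase transition for conditional covariance matrices estimated by importance sampling, and implications for cross-entropy schemes in high dimension. arXiv:2511.11351.
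\item Beyer, H.-G. (2001). \emph{The Theory of Evolution Strategies}. Springer.
\item Brofos, J., Gabri\'e, M., Brubaker, M. and Lederman, R. (2022). Adaptation of the independent Metropolis-Hastings sampler with normalizing flow proposals. \emph{AISTATS}. arXiv:2110.13216.
\item Brown, A. (2026). Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.
\item Brown, A. and Rosenthal, J. S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability} 28, 1099--1135.
\item Chopin, N., Crucinio, F. R. and Korba, A. (2024). A connection between tempering and entropic mirror descent. \emph{ICML}. arXiv:2310.11914.
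\item Gelman, A. and Meng, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statistical Science} 13, 163--185.
\item Giordani, P. and Kohn, R. (2008). Adaptive independent Metropolis-Hastings by fast estimation of mixtures of normals. arXiv:0801.1864.
\item Haario, H., Saksman, E. and Tamminen, J. (2001). An adaptive Metropolis algorithm. \emph{Bernoulli} 7, 223--242.
\item Holden, L., Hauge, R. and Holden, M. (2009). Adaptive independent Metropolis-Hastings. \emph{Annals of Applied Probability} 19, 395--413.
\item Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.
\item Ollivier, Y., Arnold, L., Auger, A. and Hansen, N. (2017). Information-geometric optimization algorithms: a unifying picture via invariance principles. \emph{Journal of Machine Learning Research} 18(18), 1--65.
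\item Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{Journal of Applied Probability} 44, 458--475.
\item Schmidler, S. C. and Woodard, D. B. (2011). Lower bounds on the convergence rates of adaptive MCMC methods. Technical report, Duke University.
\end{list}

\end{document}
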